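# A Short Proof of the Oracle Property for Clustering with Mixed Sampling Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Rho, Liu and Ahn (2020). In a panel mixed data sampling (MIDAS) regression with a concave fusion penalty, the estimator that knows the true clusters is a local minimizer with probability tending to one. The proof consists of one exact identity and one scalar Chernoff bound. It treats all asymptotic regimes together, needs none of the original conditions on cluster sizes, and allows the number of regressors to grow. It also gives a finite-sample bound that determines how large the penalty must be in long panels.

*Key words*: Clustering; concave fusion; mixed data sampling; oracle property; panel data.

## 1 Introduction

Economic panels often pair a low-frequency response with predictors observed much more often, and the link between them need not be the same for every subject. Rho, Liu and Ahn (2020), RLA hereafter, look for clusters of subjects that share this link. They write the MIDAS weights in a Fourier and polynomial basis, which makes the model linear, and penalize all pairwise differences of the coefficient vectors. Their main result, Theorem 2 of their paper, is an oracle property: least squares on the true clusters gives a local minimizer of the penalized criterion with probability tending to one.

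Existing proofs for this penalty proceed in two steps. A candidate is compared with its clusterwise average, and the average is compared with the oracle estimator. The first comparison uses the mean value theorem, so the gradient has to be controlled at an unknown intermediate point, uniformly over two intersecting neighborhoods. In RLA this takes three lemmas on quadratic forms and matrix norms, a separate convergence theorem, and a case analysis of growth rates.

This paper expands the criterion once, at the oracle estimator itself. The gradient of the loss at that point has two useful properties. It sums to zero within each cluster, so the increment of the criterion can be written exactly as a sum of terms that are nonnegative when the gradient is small. It is also a linear function of an orthogonal projection of the errors, so its size can be bounded without reference to any estimation error. Each property yields a lemma with a proof of a few lines, and the theorem follows by a union bound. No result of RLA, and no optimality theorem, is invoked.

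Section 2 sets up the model. Section 3 reviews earlier arguments, states the results, and marks their limits with an example. All proofs are in Appendix A, where Sections A.1 and A.2 contain the entire proof of RLA's theorem.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|A\|_\infty$ is the largest absolute row sum of a matrix $A$. We write $A\preceq B$ if $B-A$ is positive semidefinite. For positive sequences, $x\gg y$ means $y/x\to0$, and $x\asymp y$ means that both $x/y$ and $y/x$ are bounded.

## 2 Linearized MIDAS for a Panel

Each of $n$ subjects is observed for $T$ periods. Subject $i$ has a response $y_i\in\mathbb R^T$, a $T\times q$ matrix $Z_i$ of low-frequency covariates, and a $T\times m$ matrix $X_i$ of high-frequency observations. As in RLA, one column of $Z_i$ is the intercept.

Let $M$ be the matrix whose rows are the functions $1,x,\dots,x^L$ and $\sin(2\pi kx)$, $\cos(2\pi kx)$, $1\le k\le K$, evaluated at $x=0,1/m,\dots,(m-1)/m$. With $W_i=(Z_i,X_iM')$ and $p=q+2K+L+1$, the model is
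$$
y_i=W_i\gamma_i^0+\varepsilon_i,\qquad \gamma_i^0\in\mathbb R^p,\qquad i=1,\dots,n. \tag{1}
$$
Write $W=\operatorname{diag}(W_1,\dots,W_n)$ and $\varepsilon=(\varepsilon_1',\dots,\varepsilon_n')'$.

The subjects are partitioned into unknown clusters $\mathcal G_1,\dots,\mathcal G_G$, with $\gamma_i^0=\varphi_g^0$ for $i\in\mathcal G_g$. The smallest and largest cluster sizes are $g_{\min}$ and $g_{\max}$. The separation between clusters is $b=\min_{g\ne g'}\|\varphi_g^0-\varphi_{g'}^0\|$.

The clustering criterion is
$$
Q(\gamma)=\frac12\sum_{i=1}^n\|y_i-W_i\gamma_i\|^2+\lambda\sum_{i<j}\rho(\|\gamma_i-\gamma_j\|). \tag{2}
$$
Here $\lambda>0$ is RLA's $\lambda_1$, and $\rho$ is their scaled penalty, which may depend on $\lambda$. The oracle estimator is given by $\widehat\gamma_i^{or}=\widehat\varphi_g$ for $i\in\mathcal G_g$, where
$$
\widehat\varphi_g=S_g^{-1}\sum_{i\in\mathcal G_g}W_i'y_i,\qquad S_g=\sum_{i\in\mathcal G_g}W_i'W_i. \tag{3}
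$$

## 3 Panel Clustering and the Oracle Property

### 3.1 Literature Review on Proofs of Oracle Properties

The two-step comparison appears in Ke, Fan and Wu (2015). Ma and Huang (2017) applied it to the concave all-pairs penalty, and Ma, Huang, Zhang and Liu (2020) extended it to vector coefficients. RLA follow the latter paper. The same comparison remains in use for related fusion problems; see Yu et al. (2022) and Yoshida, Momoki and Kawano (2026). These are the closest earlier proofs known to us.

For convex fusion penalties, exact recovery is proved by constructing subgradients from within-cluster differences of gradients. This is done by Panahi et al. (2017), Sun, Toh and Yuan (2021) and, for more general losses, Yagishita and Gotoh (2020). Li and Li (2026) give a related argument for multitask regression. The gradient condition in Lemma 1 below is of the same type as the conditions in these papers. Their results do not cover (2), and a convex all-pairs penalty shrinks the cluster centers away from (3).

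Several ingredients used here are borrowed. Rewriting a linear term as a sum over pairs occurs in the convex proofs and inside the two-step proofs, including RLA's. Representing the gradient at an oracle estimator through a projection and applying a Chernoff bound is standard in variable selection; see Fan, Xue and Zou (2014). For coordinatewise penalties, Fan and Lv (2011) give conditions for a strict local minimum, and Shin and Park (2026) verify one by a single expansion.

The contribution of this paper is to combine these devices for (2). Doing so removes the averaged candidate, the intermediate point, the uniform gradient bound, the quadratic-form inequality of Hsu, Kakade and Zhang (2012), and the case analysis.

### 3.2 The oracle estimator as a local minimizer

The assumptions are numbered as in RLA. The positive constants $c,c'',c_\rho,\tilde c$ do not change with the sample.

**Assumption 1.** There are $G\ge2$ clusters.

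**Assumption 2.**

(a) Almost surely, $S_g\succeq c|\mathcal G_g|T I_p$ for all $g$, and $W_i'W_i\preceq c''TI_p$ for all $i$.

(b) For each $\epsilon\in(0,1)$ there are constants $M_1,\dots,M_4$ such that each of the following holds with probability greater than $1-\epsilon$:
$$
\begin{aligned}
\max_i\|Z_i'Z_i\|_\infty&\le M_1\sqrt{qT}, &\qquad \max_i\|X_i'X_i\|_\infty&\le M_2\sqrt{mT},\\
\max_i\|Z_i'X_i\|_\infty&\le M_3\sqrt{mT}, & \max_i\|X_i'Z_i\|_\infty&\le M_4\sqrt{qT}.
\end{aligned}
$$

**Assumption 3.** The penalty satisfies $\rho(0)=0$ and $\rho'(0+)=\lim_{t\downarrow0}\rho(t)/t=1$, and it is constant on $[c_\rho\lambda,\infty)$.

**Assumption 4.** $E\{\exp(\nu'\varepsilon)\mid W\}\le\exp(\tilde c\|\nu\|^2)$ for all $\nu\in\mathbb R^{nT}$.

RLA also require $G\ll n$, an upper bound on $S_g$, and monotonicity, concavity and smoothness of $\rho$. These are omitted because they are not needed. Assumption 3 covers the SCAD penalty (Fan and Li, 2001) and the MCP (Zhang, 2010). Assumption 4 is stated conditionally on the design, which is how RLA use it in their second lemma.

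Let $\mathcal E$ be the event that $\widehat\gamma^{or}$ is a strict local minimizer of $Q$ and that $\widehat\varphi_1,\dots,\widehat\varphi_G$ are distinct. On $\mathcal E$, grouping the subjects by equal coefficients in this minimizer returns exactly the true clusters. The first result holds for every sample size.

**Theorem 1.** *Let Assumptions 1, 2(a), 3 and 4 hold, and suppose that $\delta=(b-c_\rho\lambda)/2>0$. Then*
$$
P(\mathcal E^c)\le 2Gp\exp\left(-\frac{c\,g_{\min}T\delta^2}{4\tilde c\,p}\right)+2np\exp\left(-\frac{g_{\min}^2\lambda^2}{16\tilde c\,c''pT}\right). \tag{4}
$$

The first term bounds the chance that two fitted centers come too close. The second bounds the chance that some subject pulls away from its cluster harder than the penalty holds it.

RLA express their theorem through the rate
$$
\phi=\frac{\sqrt{2\tilde c}}{c}\,B_{q,m}^{1/2}\,\frac{(m\tilde Mg_{\max})^{1/2}(Gp)^{3/4}}{g_{\min}T^{3/4}}\left(Gp+2\sqrt{Gp\zeta}+2\zeta\right)^{1/2}, \tag{5}
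$$
where $\zeta>0$ and $\tilde M=\max_kM_k$ at a chosen level $\epsilon$. The factor $B_{q,m}$ is $q^{1/2}+m^{1/2}(L+1+2K)$ in their supplement and the square root of this in their main text. Only $B_{q,m}\ge1$ is used below.

**Assumption 5.** $b>a\lambda+2p\phi$ for a constant $a\ge c_\rho$.

**Theorem 2 (RLA's main theorem).** *Let Assumptions 1–5 hold along a sequence of models with $\lambda\gg p\phi$ and $\zeta\to\infty$. Then $P(\mathcal E)\to1$. In particular, with probability tending to one, $Q$ has a strict local minimizer $\widehat\gamma$ equal to $\widehat\gamma^{or}$.*

RLA state this conclusion in three regimes: $n\to\infty$ with $T$ fixed, $n,T\to\infty$ with $G$ fixed, and $n,T,G\to\infty$. Each carries its own polynomial conditions on $g_{\min}$, and their rate calculations hold $m$, $q$ and $p$ fixed. Theorem 2 contains all three regimes without these restrictions.

**Remark 1.** Three points left implicit in RLA's statement are settled here as in their proof.

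1. "The local minimizer" refers to the existence of such a minimizer.
2. The penalty is flat beyond $a\lambda$, so $a\ge c_\rho$.
3. The free parameter $\zeta$ tends to infinity.

Section 3.3 shows that the first two conventions cannot be avoided. The third is unnecessary when $a>c_\rho$, as the proof shows.

**Remark 2.** Because of the intercept, $\|Z_i'Z_i\|_\infty\ge T$. Assumption 2(b) therefore forces $T\le qM_1^2$, so RLA's hypotheses admit $T\to\infty$ only if $q$ grows as well. This is a feature of their assumption and not of the present argument, since Theorem 1 does not use Assumption 2(b). Long panels with a fixed number of regressors are covered by the next result.

**Corollary 1.** *In Theorem 2, allow $M_1,\dots,M_4$ to vary with the sample size. The conclusion still holds provided that*
$$
\lambda\gg \frac{\sqrt{pT\log(np)}}{g_{\min}}. \tag{6}
$$
*If $T^2\log(np)=O(n\zeta)$, then (6) already follows from $\lambda\gg p\phi$.*

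### 3.3 Example: limits of the oracle property

Consider two clusters with $g_{\min}\ge n^{9/10}$, $\varphi_1^0=0$ and $\|\varphi_2^0\|=b$. Let the errors be independent standard normal variables. Use the MCP
$$
\rho(t)=\int_0^t\{1-u/(\theta\lambda)\}_+\,du
$$
with $\theta$ fixed, so that $c_\rho=\theta$.

Fix $K$, $L$ and an $m$ large enough for $M$ to have full row rank. For $T\ge p$, take $Z_i=\mathbf 1$ and $X_i=U(MM')^{-1}M$, where $U$ is a nonrandom $T\times(p-1)$ matrix with $U'U=TI_{p-1}$ and $U'\mathbf 1=0$. Every subject then has the design $W_0=(\mathbf 1,U)$, and $W_0'W_0=TI_p$.

Assumptions 1, 2(a), 3 and 4 hold. The inequalities in Assumption 2(b) hold with $M_k\asymp\sqrt T$. With $\zeta=\log n$, we have $\phi\asymp\sqrt{n\zeta/T}/g_{\min}\to0$.

**Proposition 1.** *In this example, each of the following holds with probability tending to one as $n\to\infty$.*

*(i) If $\lambda\ll\sqrt{T\log n}/n$, then $\widehat\gamma^{or}$ is not a local minimizer.*

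*(ii) If $T,\lambda,b$ are fixed and $0<b<c_\rho\lambda$, then $\widehat\gamma^{or}$ is not a local minimizer.*

*(iii) If $T,\lambda$ and $b>0$ are fixed, then $Q$ has a global minimizer, and $\widehat\gamma^{or}$ is not one.*

Part (i) shows that (6) has the right order for balanced clusters and fixed $p$. It also shows that (6) cannot be dropped from Corollary 1: take $\lambda=1$, $T=n^2$ and $b=\theta+1$.

Part (ii) shows that Theorem 2 would be false with $a<c_\rho$. Part (iii) shows that it would be false for the global minimizer, and hence as a claim about every local minimizer. Stokell, Shah and Tibshirani (2021) discuss this gap between local and global results for all-pairs penalties.

## 4 Conclusion

The oracle property of RLA's clustering criterion follows from the normal equations, one expansion of the criterion, and a scalar tail bound. The resulting inequality (4) covers all of their regimes and extends to long panels, where it gives the correct order of the penalty. As with the original theorem, the result concerns the existence of a local minimizer. It does not assert that a particular algorithm finds it.

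## Appendix A. Proofs

### A.1 Lemmas

Define the score of subject $i$ at the oracle estimator by
$$
s_i=W_i'(y_i-W_i\widehat\gamma_i^{or}).
$$
By (3), $\sum_{i\in\mathcal G_g}s_i=0$ for every $g$.

**Lemma 1.** *Let Assumption 3 hold and let every $S_g$ be positive definite. Then $\mathcal E$ occurs whenever*
$$
\min_{g\neq g'}\|\widehat\varphi_g-\widehat\varphi_{g'}\|>c_\rho\lambda
\qquad\text{and}\qquad
\max_i\|s_i\|<\lambda g_{\min}/2. \tag{7}
$$

*Proof.* By (7) the centers are distinct, and a small perturbation $d=(d_1',\dots,d_n')'$ of $\widehat\gamma^{or}$ leaves every between-cluster penalty unchanged. Since the scores in a cluster sum to zero,
$$
\sum_{i\in\mathcal G_g}s_i'd_i=\frac1{|\mathcal G_g|}\sum_{i,j\in\mathcal G_g}s_i'(d_i-d_j),
$$
where the double sum is over ordered pairs. Expanding the squares in (2) therefore gives, for all small $d$,
$$
Q(\widehat\gamma^{or}+d)-Q(\widehat\gamma^{or})
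=\frac12\sum_{i=1}^n\|W_id_i\|^2
+\sum_{g=1}^G\sum_{i,j\in\mathcal G_g}\left\{\frac\lambda2\rho(\|d_i-d_j\|)-\frac{s_i'(d_i-d_j)}{|\mathcal G_g|}\right\}. \tag{8}
$$

A term in braces vanishes if $d_i=d_j$. If $t=\|d_i-d_j\|>0$, the term is at least
$$
t\left\{\frac{\lambda}{2}\,\frac{\rho(t)}{t}-\frac{\|s_i\|}{g_{\min}}\right\}.
$$
This is positive for all small $t$, by (7) and $\rho(t)/t\to1$. So, for small $d$, (8) is positive unless $d_i$ takes a common value $u_g$ on each cluster. In that case (8) equals $\frac12\sum_gu_g'S_gu_g$, which is positive unless $d=0$. ∎

**Lemma 2.** *Under Assumptions 2(a) and 4, for all $g$, $i$ and $t>0$,*
$$
P(\|\widehat\varphi_g-\varphi_g^0\|\ge t)\le2p\exp\left(-\frac{c\,g_{\min}Tt^2}{4\tilde c\,p}\right),
\qquad
P(\|s_i\|\ge t)\le2p\exp\left(-\frac{t^2}{4\tilde c\,c''pT}\right).
$$

*Proof.* Condition on $W$ and let $i\in\mathcal G_g$. Stack the designs of cluster $g$ into $V$ and its errors into $e$, so that $V'V=S_g$. Let $V_i$ be $V$ with every block except $W_i$ replaced by zero. The residual vector of the cluster is $(I-H)e$, where $H=VS_g^{-1}V'$ is an orthogonal projection. Hence
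$$
\widehat\varphi_g-\varphi_g^0=S_g^{-1}V'e,\qquad s_i=V_i'(I-H)e.
$$
Both vectors have the form $Ae$ with $AA'\preceq vI_p$. Indeed, the two matrices $AA'$ are
$$
S_g^{-1}\preceq(c\,g_{\min}T)^{-1}I_p
\qquad\text{and}\qquad
V_i'(I-H)V_i\preceq W_i'W_i\preceq c''TI_p .
$$
Each row of $A$ thus has squared norm at most $v$. By Assumption 4 and Markov's inequality, each coordinate $\xi$ of $Ae$ satisfies, for $u>0$,
$$
P(|\xi|\ge u\mid W)\le2\inf_{r>0}\exp(-ru+\tilde c\,vr^2)=2\exp\{-u^2/(4\tilde c\,v)\}.
$$
If $\|Ae\|\ge t$, one of the $p$ coordinates has absolute value at least $u=t/\sqrt p$. A union bound completes the proof. ∎

### A.2 Local Optimality of the Oracle Estimator

*Proof of Theorem 1.* Apply Lemma 2 with $t=\delta$ to the $G$ centers and with $t=\lambda g_{\min}/2$ to the $n$ scores. Outside an event whose probability is at most the right side of (4), we have $\max_i\|s_i\|<\lambda g_{\min}/2$ and $\max_g\|\widehat\varphi_g-\varphi_g^0\|<\delta$. The latter gives $\|\widehat\varphi_g-\widehat\varphi_{g'}\|>b-2\delta=c_\rho\lambda$ for $g\ne g'$. Lemma 1 applies. ∎

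*Proof of Theorem 2.* It remains to substitute (5) into (4). The intercept gives $\|Z_i'Z_i\|_\infty\ge T$, so Assumption 2(b) implies $T\le qM_1^2\le pM_1^2$ at every level $\epsilon$. Thus $\tilde M\ge\sqrt{T/p}$, and taking $\epsilon=1/2$ shows that $T=O(p)$. Since $mB_{q,m}\ge1$ and $Gg_{\max}\ge n$, (5) yields
$$
\phi^2\ge\frac{2\tilde c}{c^2}\,\frac{np\,(Gp+\zeta)}{g_{\min}^2T}.
$$
Assumption 5 gives $\delta>p\phi$. The two exponents in (4) satisfy
$$
\frac{c\,g_{\min}T\delta^2}{4\tilde c\,p}\ge\left(\frac{\delta}{p\phi}\right)^2\frac{Gp+\zeta}{2c},
\qquad
\frac{g_{\min}^2\lambda^2}{16\tilde c\,c''pT}\ge\left(\frac{\lambda}{p\phi}\right)^2\frac{np^2(Gp+\zeta)}{8c^2c''T^2}. \tag{9}
$$

Because $x\exp\{-x/(2c)\}\le c$ for $x\ge0$, the first term of (4) is at most $2c\exp\{-\zeta/(2c)\}$, which tends to zero. If $a>c_\rho$, then $\delta\ge(a-c_\rho)\lambda/2\gg p\phi$, and this term tends to zero even for bounded $\zeta$.

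Because $\lambda\gg p\phi$ and $T=O(p)$, the second exponent is $\gg np$. So the second term of (4) also tends to zero. ∎

### A.3 Long Panels and the Gaussian Example

*Proof of Corollary 1.* The bound $\tilde M\ge\sqrt{T/p}$ does not require $M_1$ to be constant. Hence (9) remains valid, and the first term of (4) tends to zero as before. Condition (6) says that the second exponent is $\gg\log(np)$, so the second term tends to zero. If $T^2\log(np)=O(n\zeta)$, this condition follows from (9) and $\lambda\gg p\phi$. ∎

*Proof of Proposition 1.* (i) The scaled MCP is 1-Lipschitz. Adding $ts_i$, with $t>0$, to the coefficient of subject $i$ alone changes $Q$ by at most
$$
-t\|s_i\|^2+tn\lambda\|s_i\|+O(t^2).
$$
Local minimality therefore requires $\|s_i\|\le n\lambda$ for all $i$.

In the larger cluster, $s_i=W_0'(\varepsilon_i-\bar\varepsilon)$, where the bar denotes the cluster average. The first coordinate of $s_i$ is $\sqrt T(\xi_i-\bar\xi)$, where the $\xi_i$ are $g_{\max}\ge n/2$ independent standard normal variables. In probability, $\max_i\xi_i/\sqrt{2\log n}\to1$ and $\bar\xi\to0$. Thus, with probability tending to one, $\max_i\|s_i\|\ge\sqrt{T\log n}>n\lambda$.

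(ii) Let $\Delta=\widehat\varphi_2-\widehat\varphi_1$. By Lemma 2, $\|\Delta\|\to b$ in probability, so $0<\|\Delta\|<\theta\lambda$ with probability tending to one. On this event, add $t\Delta$ to every coefficient vector in the first cluster. The loss changes by $O(t^2)$, because the scores sum to zero. The penalty changes by
$$
-t\lambda|\mathcal G_1||\mathcal G_2|\,\rho'(\|\Delta\|)\,\|\Delta\|+O(t^2),
$$
and $\rho'(\|\Delta\|)>0$. Hence $Q$ decreases for small $t>0$.

(iii) The criterion is continuous and coercive, so it has a global minimizer. With probability tending to one, $\|\Delta\|\ge b/2$, and then
$$
Q(\widehat\gamma^{or})\ge\lambda\rho(b/2)\,g_{\min}g_{\max}\gg n.
$$
On the other hand, $Q(0)=\frac12\sum_i\|y_i\|^2=O_p(n)$. Therefore $Q(0)<Q(\widehat\gamma^{or})$ with probability tending to one. ∎
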